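# Tight Query–Approximation Trade-offs for Monotone k-Submodular Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-submodular function evaluates $k$ disjoint subsets of $n$ items and has diminishing returns. Algorithms that maximize such a function under a knapsack constraint usually enumerate small solutions and extend them greedily. We determine how much more enumeration can buy in the monotone case, and whether any other value-oracle algorithm does better.

Let $r$ bound the size of a feasible solution, and let $1\le p<r$. A variant of the enumerate-and-extend algorithm attains the ratio $\frac12+\frac{p-1}{2r}$ with $O(r(nk)^p)$ queries. For fixed $r$, every fixed larger ratio needs $\Omega(k^{p+1})$ queries. Thus, for fixed $n$ and growing $k$, a ratio $\alpha>\frac12$ has query complexity $\Theta(k^{\min\{n,\lceil(2\alpha-1)n\rceil+1\}})$.

For every $k\ge3$, we show that the ratio $\frac{k}{2k-1}+\epsilon$ has randomized query complexity $\exp(\Theta(n\epsilon\ln(1+k\epsilon)))$, with absolute constants. This holds when $\epsilon\ge\frac{\ln n}{n}$ and the exponent is at least a large constant times $\ln(nk)$. For ratios up to $1-\frac1e$, our algorithm has $r$ in place of $n$ in the exponent. The classification for fixed $n$ also extends to non-monotone functions.

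## 1 Introduction

Let $V$ be a set of $n$ items and let $k\ge2$. Write $(k+1)^V$ for the family of $k$-tuples of disjoint subsets of $V$. Following Huber and Kolmogorov [6], we call $f:(k+1)^V\to\mathbb R$ *$k$-submodular* if
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)\quad\text{for all }\mathbf x,\mathbf y .$$
Here $\sqcap$ is the componentwise intersection, and $\sqcup$ is the componentwise union with every item that lands in two components removed. These functions model problems in which each selected item also receives one of $k$ types, such as a topic in influence maximization or a kind of sensor in sensor placement [9].

In *$k$-submodular knapsack maximization* (kSKM), items have costs, and we seek a tuple of largest value whose cost is within a budget. Tang and Wang [12] studied the algorithm $\mathbf{Enu}_p+\mathbf{Greedy}_{p-1}$, which enumerates the solutions of size $p$ and greedily extends those of size $p-1$. They asked how the approximation ratio improves when more items are enumerated.

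Their bounds approach $\frac13$. Wang [15] later showed that $p=2$ already gives $\frac12$, and Chen [3] showed that exceeding
$$\alpha_k:=\frac{k}{2k-1}$$
by a constant takes exponentially many queries. These results concern one end of the question. They do not say what a given larger ratio costs, or whether enumeration is the best way to pay for it.

### Our contributions.

Let $Q(n,k,\alpha)$ be the least number of value queries with which a randomized algorithm attains expected ratio $\alpha$ on all monotone kSKM instances with $n$ items. Let $r\le n$ be a known upper bound on the size of feasible solutions.

**For large $k$, enumeration is exactly optimal.** We let $\mathbf{Enu}_p+\mathbf{Greedy}_{p-1}$ return the best feasible solution that it ever evaluates. For $1\le p<r$, its ratio is then $\frac12+\frac{p-1}{2r}$. For fixed $r$, no algorithm with $o(k^{p+1})$ queries attains a larger constant (Theorem 1). Consequently, for fixed $n\ge2$ and $\alpha\in(\frac12,1]$,
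$$Q(n,k,\alpha)=\Theta\big(k^{\min\{n,\ \lceil(2\alpha-1)n\rceil+1\}}\big)\qquad(k\to\infty).$$
For $p=1$ we obtain a deterministic $\frac12$-approximation with $O(n^2k)$ queries, compared with $O(n^3k^2)$ in [15].

**For every $k\ge3$, repeating a randomized greedy algorithm is optimal up to a constant in the exponent.** We prove
$$\ln Q(n,k,\alpha_k+\epsilon)=\Theta\big(n\epsilon\ln(1+k\epsilon)\big),$$
provided that $\frac{\ln n}{n}\le\epsilon\le1-\alpha_k$ and the right-hand side is at least a large constant times $\ln(nk)$ (Theorem 2 and Corollary 2). The hidden constants are absolute. For ratios up to $1-\frac1e$ and $\epsilon\ge\frac{\ln r}{r}$, the algorithm uses $\mathrm{poly}(n,k)\cdot\exp(O(r\epsilon\ln(1+k\epsilon)))$ queries. In particular, for fixed $k\ge3$ and a fixed large $C$, the best ratio attainable with $n^C$ queries is $\alpha_k+\Theta(\sqrt{\ln n/n})$.

The new part of this second result is the algorithm. The lower bound uses Chen's instances with a sharper tail estimate. To analyze the algorithm, we imagine a *guided* run whose random choices of dimension are slightly biased toward an optimal solution. A potential function shows that this run beats $\alpha_k$ in spite of the budget. A likelihood-ratio bound then shows how often an ordinary run does equally well.

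Finally, with unit costs and ratios up to $1-\frac1e$, we attain the optimal power of $k$ with only a linear dependence on $n$ (Theorem 3). The classification for fixed $n$ also holds for non-monotone functions (Proposition 1).

**Organizations.** Sections 2 and 3 contain the notation and two lemmas used throughout. Section 4 treats large $k$, and Section 5 treats every $k\ge3$. Section 6 gives the extensions, and Section 7 lists what remains open.

### Related work.

For submodular functions under a size constraint, Nemhauser and Wolsey [8] showed that partial enumeration followed by greedy is best possible for its polynomial query budget. Theorem 1 is a counterpart in which the enumeration pays for dimensions. Optimal exponential-time approximation by sampling and extension has been studied for subset problems by Esmer *et al.* [5].

Without constraints, greedy is a $\frac12$-approximation for monotone $k$-submodular maximization [16]. Iwata *et al.* [7] obtained $\alpha_k$ by choosing dimensions at random, and proved that beating $\frac{k+1}{2k}$ by a constant needs exponentially many queries. Chen [3] closed this gap with a lower bound of $\frac\epsilon2e^{\epsilon^2n/8}-1$ queries for the ratio $\alpha_k+\epsilon$.

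For monotone kSKM, a sequence of analyses of greedy [13, 12, 17] led to the ratio $\frac12$ of Wang [15], who asked whether it can be beaten for small $k$. The multilinear extension gives $\frac12-\epsilon$ [14]. Keeping the best one-item extension of a greedy prefix is the Greedy+Max idea of Yaroslavtsev *et al.* [18], which was brought to kSKM in [11]. For non-monotone functions, Chen *et al.* [4] attain $\frac12$ under a knapsack constraint, and Aggarwal [2] approaches $\alpha_k$ without constraints when $k\ge5$.

## 2 Preliminaries

As in [12], a *solution* $S$ is a set of item-dimension pairs $(a,d)\in V\times[k]$ with distinct items. Its set of items is $U(S)$, and its cost is $c(S)=\sum_{a\in U(S)}c(a)$, where all costs are positive. It is *feasible* if $c(S)\le B$. An item $a\notin U(S)$ *fits* at $S$ if $c(S)+c(a)\le B$. We write $OPT$ for an optimal solution, and assume $f\ge0$ and $f(\varnothing)=0$.

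The marginal gain of a pair is $\Delta_{a,d}(S)=f(S\cup\{(a,d)\})-f(S)$, and its density is $\Delta_{a,d}(S)/c(a)$. Ward and Živný [16] proved that $f$ is $k$-submodular if and only if it has the following two properties.

- *Orthant submodularity:* $\Delta_{a,d}(S)\ge\Delta_{a,d}(S')$ whenever $S\subseteq S'$ and $a\notin U(S')$.
- *Pairwise monotonicity:* $\Delta_{a,d}(S)+\Delta_{a,d'}(S)\ge0$ whenever $d\ne d'$.

Except in Proposition 1, $f$ is *monotone*, that is, all marginal gains are non-negative.

For a solution $Y$, the *contraction* $S\mapsto f(S\cup Y)-f(Y)$ is $k$-submodular on the remaining items, and is monotone if $f$ is. By submodularity, for every $j\le|OPT|$,
$$\text{some }Y\subseteq OPT\text{ with }|Y|=j\text{ has }f(Y)\ge\tfrac{j}{|OPT|}f(OPT).\tag{2.1}$$

We measure the number of value queries in the worst case. Ties are broken by a fixed order.

## 3 Two useful lemmas

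Given a reference solution $O$ and a solution $S$, define
$$O_S=\{(a,d)\in O: a\notin U(S)\},\qquad T_S=S\cup O_S .$$
The first lemma is one step of the exchange argument of [16] and [12, Lemma 3].

**Lemma 1.** *We have $f(T_S)-f(S)\le\sum_{(a,d)\in O_S}\Delta_{a,d}(S)$. Moreover, let $S'=S\cup\{(a,d)\}$. If $(a,i)\in O$ for some $i\neq d$, then $f(T_{S'})\ge f(T_S)-\Delta_{a,i}(S)$. Otherwise $f(T_{S'})\ge f(T_S)$.*

*Proof.* The first claim follows from orthant submodularity. If $(a,i)\in O$ with $i\ne d$, then deleting $(a,i)$ from $T_S$ loses at most $\Delta_{a,i}(S)$, and adding $(a,d)$ loses nothing. In the other case $T_{S'}\supseteq T_S$. □

The second lemma is the standard hiding argument. We identify $\sigma\in[k]^V$ with the solution that assigns each item $a$ to $\sigma_a$.

**Lemma 2.** *Let $g$ and $f_\sigma$, $\sigma\in[k]^V$, be non-negative functions with $g\le\rho$ and $f_\sigma\le1$. Suppose that $\Pr_\sigma[f_\sigma(S)\ne g(S)]\le\xi$ for every fixed $S$, where $\sigma$ is uniform. Then every randomized algorithm with $q$ queries has expected value at most $\rho+(q+1)\xi$ on some $f_\sigma$.*

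*Proof.* Fix the random bits and run the algorithm on $g$. With probability at least $1-(q+1)\xi$, the function $f_\sigma$ agrees with $g$ on all queries and on the output. The run on $f_\sigma$ is then identical and has value at most $\rho$. Now average over the random bits. □

## 4 Enumeration is optimal for large k

Algorithm 1 follows $\mathbf{Enu}_p+\mathbf{Greedy}_{p-1}$, but it also remembers the solutions that greedy evaluates and does not choose.

> **Algorithm 1**
> **Input:** $V$, $f$, costs $c$, budget $B$, enumeration size $p$
> 1. **for** every feasible $Y$ with $|Y|\le p-1$ **do**
> 2. &emsp; $S\leftarrow Y$
> 3. &emsp; **while** some item fits at $S$ **do**
> 4. &emsp;&emsp; evaluate $S\cup\{(a,d)\}$ for all fitting $a$ and all $d\in[k]$
> 5. &emsp;&emsp; add to $S$ the evaluated pair of largest density
> 6. **return** the best solution seen in Lines 2 and 4

**Theorem 1.** *Let $1\le p<r\le n$ and $\rho_p=\frac12+\frac{p-1}{2r}$. Consider monotone kSKM instances whose feasible solutions have size at most $r$.*

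*(a) Algorithm 1 has ratio at least $\rho_p$. It makes $O\big(rnk\sum_{j<p}\binom njk^j\big)=O(r(nk)^p)$ queries.*

*(b) Every randomized algorithm with expected ratio $\alpha>\rho_p$ makes at least $(\alpha-\rho_p)\,k^{p+1}/\binom r{p+1}-1$ queries, even when all costs are 1 and $B=r$.*

### 4.1 The approximation ratio

**Lemma 3.** *Let $A$ be the largest value seen while extending $Y=\varnothing$. Then $A\ge\frac12f(O)$ for every feasible $O$.*

*Proof.* Let $S_0=\varnothing,S_1,\dots$ be the greedy solutions. Let $G_j$ be the total gain of those among the first $j$ steps that take an item of $U(O)$. Greedy gives each item its best dimension, so Lemma 1 yields
$$f(T_{S_j})\ge f(O)-G_j.\tag{4.1}$$
Suppose that all items of $O_{S_j}$ fit at $S_j$ for every $j$. Then the final solution $S$ has $T_S=S$, and (4.1) gives $f(O)\le2f(S)$.

Otherwise, let $m\ge1$ be the first index at which some item $z$ of $O_{S_m}$ does not fit. Put $S=S_{m-1}$ and $\ell=c(O_S)-c(z)$, and let $\theta$ be the density of the pair added to $S$. All items of $O_S$ fit at $S$, including $z$. Hence Line 4 evaluated $S$ together with the pair of $O$ on $z$, and Lemma 1 gives
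$$f(T_S)\le A+\theta\ell.\tag{4.2}$$

The items of $S_m$ outside $U(S)\cap U(O)$ have total cost
$$c(S_m)-c(O)+c(O_S)>B-c(z)-c(O)+c(O_S)\ge\ell .$$
Greedy densities never increase, so each of these items was added with density at least $\theta$. Thus $f(S_m)\ge G_{m-1}+\theta\ell$. Combining this with (4.1) and (4.2),
$$f(O)\le G_{m-1}+A+\theta\ell\le A+f(S_m)\le2A.\qquad\square$$

*Proof of Theorem 1(a).* If $|OPT|\le p-1$, then $OPT$ is enumerated. Otherwise, take $Y$ from (2.1) with $j=p-1$. Apply Lemma 3 to the contraction by $Y$, with budget $B-c(Y)$. The output has value at least
$$f(Y)+\tfrac12\big(f(OPT)-f(Y)\big)\ge\rho_pf(OPT).$$
Each extension has at most $r$ iterations of at most $nk$ queries. □

### 4.2 The lower bound

*Proof of Theorem 1(b).* We use $r$ items. Any further items have marginal gain zero. For $0\le s\le r-1$, put
$$m(s)=\min\Big\{1,\frac{r-1-s}{r-p}\Big\},\qquad\text{and let}\quad\psi(s)=m(0)+\dots+m(s-1)\quad(0\le s\le r).$$
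For $\sigma\in[k]^r$, let $x(S)=|S\cap\sigma|$ count the pairs of $S$ that agree with $\sigma$. Define
$$f_\sigma(S)=\psi(|S|)+\frac1{r-p}\binom{(x(S)-p+1)^+}{2},$$
where $t^+=\max\{t,0\}$.

A pair outside $\sigma$ has marginal gain $m(|S|)$. Since $m$ is linear on $[p-1,r-1]$, a pair of $\sigma$ has marginal gain
$$m(|S|)+\frac{(x(S)-p+1)^+}{r-p}=m\big(|S\setminus\sigma|+\min\{x(S),p-1\}\big).$$
Both expressions are non-negative and do not increase when $S$ grows. So $f_\sigma$ is monotone and $k$-submodular. All marginal gains are at most 1, and $f_\sigma(\sigma)=r$. The optimal value is therefore $r$.

On the other hand, $\psi(|S|)\le\psi(r)=(p-1)+\frac{r-p+1}2=\rho_pr$. Also, $f_\sigma(S)=\psi(|S|)$ unless $x(S)\ge p+1$. For fixed $S$, this event has probability at most $\binom r{p+1}k^{-(p+1)}$. Divide all values by $r$ and apply Lemma 2. □

**Corollary 1.** *Fix $\alpha\in(\frac12,1]$. For fixed $n\ge2$ and $k\to\infty$, we have $Q(n,k,\alpha)=\Theta(k^p)$ with $p=\min\{n,\lceil(2\alpha-1)n\rceil+1\}$. Moreover, for all $k\ge2$ and all $n>1/(2\alpha-1)$,*
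$$\frac{(k^{2\alpha-1}/2)^n}{2n}-1\ \le\ Q(n,k,\alpha)\ \le\ \mathrm{poly}(n,k)\cdot(2k^{2\alpha-1})^n.$$

*Proof.* Take $r=n$. If $p<n$, then $\rho_p\ge\alpha$ and part (a) applies. If $p=n$, use exhaustive search. This proves both upper bounds. Since $\rho_{p-1}<\alpha$, part (b) gives $\Omega(k^p)$. For the last lower bound, apply part (b) with $p'=\lceil(2\alpha-1)n\rceil-1$, for which $\alpha-\rho_{p'}\ge\frac1{2n}$. □

## 5 A randomized algorithm for every k ≥ 3

For fixed $k$, the guarantee of Theorem 1(a) reaches $\alpha_k$ only when $p$ is linear in $r$. Randomization is much cheaper in this range.

**Theorem 2.** *Let $k\ge3$, $3\le r\le n$, and $\alpha=\alpha_k+\epsilon\le1$ with $\epsilon>0$. Consider monotone kSKM instances whose feasible solutions have size at most $r$.*

*(a) If $\epsilon\ge\frac{\ln r}r$ and $\alpha\le1-\frac1e$, then a randomized algorithm attains expected ratio $\alpha$ with $\mathrm{poly}(n,k)\cdot\exp(O(r\epsilon\ln(1+k\epsilon)))$ queries. The polynomial and the hidden constant are absolute.*

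*(b) Every randomized algorithm with expected ratio $\alpha$ makes at least $\frac\epsilon2\exp\big(\frac1{32}r\epsilon\ln(1+k\epsilon)\big)-1$ queries.*

The main case of part (a) is $\epsilon\le\frac1{2000}$, which we assume in Sections 5.2–5.4. We have not optimized constants. The algorithm for this case is the following, where the distributions $\pi$ and $\pi^{2/3}$ are defined in Section 5.2.

> **Algorithm 2**
> **Input:** $V$, $f$, costs $c$, budget $B$, size bound $r$, number of repetitions $N$
> 1. evaluate all feasible solutions of size at most 2
> 2. **for** every feasible $Y$ with $|Y|=2$, **repeat** $N$ times:
> 3. &emsp; $S\leftarrow Y$; if $k=3$, draw $s$ uniformly from $\{0,\dots,r\}$, and otherwise set $s=r$
> 4. &emsp; **while** some fitting item has a positive marginal gain **do**
> 5. &emsp;&emsp; let $a$ be the fitting item that maximizes $\max_d\Delta_{a,d}(S)/c(a)$
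> 6. &emsp;&emsp; set $y_d=\Delta_{a,d}(S)/\max_j\Delta_{a,j}(S)$ for $d\in[k]$
> 7. &emsp;&emsp; draw $d$ from $\pi(y)$ in the first $s$ iterations, and from $\pi^{2/3}(y)$ afterwards
> 8. &emsp;&emsp; add $(a,d)$ to $S$
> 9. **return** the best solution found

The proof has the following steps.

- **Step 1.** Section 5.1 chooses $Y$ and a reference solution whose items fit for long enough.
- **Step 2.** Section 5.2 constructs $\pi$ and shows that it can be biased cheaply toward any dimension.
- **Step 3.** Section 5.3 shows that the biased, or guided, run has expected ratio $\alpha+\epsilon$.
- **Step 4.** Section 5.4 bounds the probability that an ordinary run imitates the guided one.

Section 5.5 treats larger $\epsilon$, and Section 5.6 proves part (b).

### 5.1 Enumerating two pairs

This is the usual partial enumeration [10], with the most expensive item dropped as in [15]. We may assume $|OPT|\ge3$.

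Let $Y\subseteq OPT$ consist of the pair of largest value and the pair of largest marginal gain after it. Obtain $O$ from $OPT\setminus Y$ by removing the pair on the most expensive item $z$. That pair contributes at most $\frac12f(Y)$ on top of $Y\cup O$. So the contraction $h$ by $Y$ satisfies $h(O)\ge f(OPT)-\frac32f(Y)$. Therefore, for every $\beta\le\frac23$,
$$f(Y)+\beta h(O)\ge\beta f(OPT).\tag{5.1}$$

From now on, $S$ denotes the part added to $Y$, and marginal gains are those of $h$. Since $c(Y)+c(O)+c(z)\le B$,
$$\text{every item of }O_S\text{ fits as long as }c(S)<c(O).\tag{5.2}$$

### 5.2 Choosing a dimension

Let $\gamma=1-\frac1k$, so that $\alpha_k=\frac1{1+\gamma}$. Fix $y\in[0,1]^k$ with largest entry 1. For a distribution $\pi$ on $[k]$, define
$$\mathrm{gain}(\pi)=\sum_d\pi_dy_d,\qquad\mathrm{loss}_i(\pi)=(1-\pi_i)y_i .$$
By Lemma 1, $\mathrm{loss}_i$ bounds the normalized expected decrease of $h(T_S)$ when the reference dimension is $i$.

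The inequality $\mathrm{loss}_i\le\gamma\cdot\mathrm{gain}$ is the one behind the ratio $\alpha_k$ in [7]. We need it together with two further properties: a gain close to 1, and enough probability on every competitive dimension. We mix two distributions to get them.

*The first distribution* uses inverse-gap weights, known from bandit learning [1]:
$$\pi^\circ_d=\frac{M}{k^2(M-y_d)},$$
where $M>1$ is chosen so that the weights sum to 1. The sum is unbounded as $M\downarrow1$ and is at most 1 at $M=1/\gamma$. So such an $M\in(1,1/\gamma]$ exists.

Summing $\pi^\circ_d(M-y_d)=M/k^2$ over $d$ gives $\mathrm{gain}(\pi^\circ)=\gamma M\ge\gamma$. By the AM–GM inequality,
$$\mathrm{loss}_i(\pi^\circ)=M\Big(1+\frac1{k^2}-\pi_i^\circ-\frac1{k^2\pi_i^\circ}\Big)\le\gamma^2M=\gamma\cdot\mathrm{gain}(\pi^\circ).$$

*The second distribution* depends on a level $t\in(0,1]$ with $\sum_d(1-t/y_d)^+\le1$, where a term with $y_d=0$ is zero. This condition holds for $t=\gamma$. Give each dimension $d$ probability $(1-t/y_d)^+$, and give the remaining probability to a dimension with $y_d=1$. Call the result $\pi^t$. Since $(1-t/y)(1-y)\le(1-\sqrt t)^2$ for $y\in[t,1]$,
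$$\mathrm{loss}_i(\pi^t)\le t,\qquad\mathrm{gain}(\pi^t)\ge1-(k-1)(1-\sqrt t)^2.\tag{5.3}$$
In particular, for $k=3$ the distribution $\pi^{2/3}$ has gain at least $0.93$ and loss at most $\frac23$.

**Lemma 4.** *There is a distribution $\pi=\pi(y)$ with $\mathrm{gain}(\pi)\ge\max\{0.886,\gamma\}$ such that, for all $i$, $\mathrm{loss}_i(\pi)\le\gamma\cdot\mathrm{gain}(\pi)$ and $\pi_i\ge\pi_i^\circ/100$.*

*Proof.* For $k\ge9$, take $\pi=\pi^\circ$.

For $3\le k\le8$, let $t$ be the smallest admissible level with $t\ge\frac89\gamma$. For these six values of $k$, direct calculation gives $(k-1)\big(1-\sqrt{8\gamma/9}\big)^2<0.106$. So $\mathrm{gain}(\pi^t)\ge\frac89$ by (5.3).

We claim that $t\le\gamma\cdot\mathrm{gain}(\pi^t)$. This is immediate if $t=\frac89\gamma$. Otherwise the numbers $(1-t/y_d)^+$ sum to exactly 1, and Jensen's inequality gives
$$\mathrm{gain}(\pi^t)=t\sum_d\frac{\pi^t_d}{1-\pi^t_d}\ge\frac t\gamma .$$
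Now take $\pi=0.99\,\pi^t+0.01\,\pi^\circ$. Gain and loss are affine in the distribution, and $\gamma\le\frac78$, so all the claims follow. □

We set
$$\bar\alpha=\alpha+\epsilon,\quad\lambda=\frac1{\bar\alpha}-1,\quad\eta=20\epsilon,\quad H=\ln\big(1+2000k\epsilon(3+8k\epsilon)\big),\quad\theta=\frac1{1+H}.$$
Note that $\gamma\ge\lambda\ge\gamma-8\epsilon\ge0.66$ and $H=O(\ln(1+k\epsilon))$.

**Lemma 5.** *For every dimension $i$, there is a distribution $\nu$ such that*
$$\mathrm{gain}(\nu)\ge0.88,\qquad\mathrm{loss}_i(\nu)\le\lambda\cdot\mathrm{gain}(\nu),\qquad\sum_d\nu_d\Big(\frac{\nu_d}{\pi_d}\Big)^\theta\le e^{2\eta\theta H}.$$

*Proof.* Write $g=\mathrm{gain}(\pi)$. If $y_i\le\lambda g$, take $\nu=\pi$. Otherwise, let $\nu$ choose $i$ with probability $\eta$ and follow $\pi$ with probability $1-\eta$. Then
$$\mathrm{gain}(\nu)\ge(1-\eta+\eta\lambda)g\ge0.88,\qquad\mathrm{loss}_i(\nu)\le(1-\eta)\gamma g.$$
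The second claim follows because $(1-\eta)(\gamma-\lambda)\le8\epsilon\le\eta\lambda^2$.

For the third claim, $y_i>\lambda\gamma$ and $M\le1/\gamma$ give $1-y_i/M\le1-\lambda\gamma^2\le\frac3k+8\epsilon$. Hence
$$\pi_i\ge\frac1{100k(3+8k\epsilon)},\qquad\text{and so}\qquad\frac{\nu_i}{\pi_i}\le e^H.$$
Jensen's inequality gives $\sum_d\pi_d(\nu_d/\pi_d)^\theta\le1$. The sum in the lemma is therefore at most $1-\eta+\eta e^{\theta H}$. Since $\theta H\le1$, this is at most $1+2\eta\theta H$. □

### 5.3 The guided run

Call the state $S$ *active* if $c(S)<c(O)$. For an active state, put
$$\ell=c(O_S)>0,\qquad v=1-\frac{c(O)-c(S)}{\ell}\in[0,1),\qquad\Gamma=h(T_S)-h(S).$$
For an inactive state, put $v=1$. Thus $v\ell$ is the cost spent outside $U(O)$ while the state is active.

Suppose that Line 5 selects $a$ at an active state, and let $u=c(a)/\ell$. By (5.2) and Lemma 1,
$$\max_d\Delta_{a,d}(S)\ge u\Gamma.\tag{5.4}$$
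The next value $v'$ does not depend on the chosen dimension. If $a\notin U(O)$, then $v'=\min\{1,v+u\}$. If $a\in U(O)$ and $u<1$, then $v'=\min\{1,\frac v{1-u}\}$. If $a\in U(O)$ and $u=1$, then $v'=1$.

We use the potential
$$\Phi=h(S)+W(v)\,\Gamma,\qquad W(v)=1-(1-\bar\alpha)e^{R(v)}.$$
Here $R$ is increasing and piecewise linear, with $R(0)=0$ and $R(1)=\ln\frac1{1-\bar\alpha}$. So $W(0)=\bar\alpha$ and $W(1)=0$.

**Lemma 6.** *Suppose that the dimension of $a$ is drawn from a distribution with gain at least $g$. Then $\Phi$ does not decrease in expectation in either of the following cases.*

*(A) $a\notin U(O)$, and $R$ has slope at most $g$ on $[v,v']$.*

*(B) $(a,i)\in O$, and the distribution satisfies $\mathrm{loss}_i\le\mu\cdot\mathrm{gain}$. With $\kappa=(1+\mu)g\ge1$ and $D=1-(1+\mu)W$, we have $D\ge0$ on $[v,1]$. In addition, either $\kappa u\ge1$, or $xD'(x)\le\kappa D(x)$ almost everywhere on $[v,v']$.*

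*Proof.* Let $G$ be the expected increase of $h(S)$. By (5.4), $G\ge gu\Gamma$.

In case (A), Lemma 1 shows that $\Gamma$ drops by at most $G$ in expectation. The expected new potential, minus $h(S)$, is therefore at least
$$G+W(v')(\Gamma-G)\ge\Gamma\big[1-(1-gu)(1-W(v'))\big].$$
This is at least $W(v)\Gamma$, because $1-gu\le e^{-gu}$ and $R(v')-R(v)\le gu$.

In case (B), $\Gamma$ drops by at most $(1+\mu)G$ in expectation. The same quantity is now at least
$$W(v')\Gamma+D(v')G\ge\Gamma\big[W(v')+guD(v')\big].$$
So it suffices to prove $(1-\kappa u)D(v')\le D(v)$. This is clear if $\kappa u\ge1$. Otherwise $u<1$. If $v=0$, then $v'=0$ and we are done. If $v>0$, then $D(x)/x^\kappa$ is non-increasing on $[v,v']$, so $D(v')\le(1-u)^{-\kappa}D(v)$. Bernoulli's inequality $1-\kappa u\le(1-u)^\kappa$ finishes the proof. □

The guided run selects items by Line 5, and selects dimensions by one of two rules.

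- **Rule 1.** If $(a,i)\in O$, draw from the distribution $\nu$ of Lemma 5. If $a\notin U(O)$, draw from $\pi$.
- **Rule 2** (only for $k=3$). Draw from $\pi^{2/3}$.

For $k\ge4$, it always uses Rule 1. For $k=3$, it uses Rule 1 when $a\in U(O)$ and $v<0.2$, and also when $a\notin U(O)$ and $v'\le0.2$. It uses Rule 2 otherwise. Since $v$ never decreases, it never returns from Rule 2 to Rule 1. Once the state is inactive, it continues with $\pi$ or $\pi^{2/3}$, according to the rule last used.

**Lemma 7.** *The final solution $S$ of the guided run satisfies $\mathbb E[h(S)]\ge\bar\alpha\,h(O)$.*

*Proof.* We may assume $O\neq\varnothing$. Initially $\Phi=\bar\alpha h(O)$. At the end, either the state is inactive, or $\Gamma=0$ by (5.2). In both cases $\Phi=h(S)$. Steps at inactive states do not decrease $\Phi$. It remains to choose $R$ so that Lemma 6 applies at every active step.

Under Rule 1, we have $g=0.88$, $\mu=\lambda$ and $\kappa=0.88/\bar\alpha$. Moreover,
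$$D=\frac{1-\bar\alpha}{\bar\alpha}\,(e^R-1)\ge0,\qquad\frac{xD'(x)}{D(x)}=\frac{xR'(x)}{1-e^{-R(x)}}.\tag{5.5}$$

*Case $k\ge4$.* Here $\bar\alpha<0.573$. Take $R$ linear. Its slope is $R(1)<0.88$, which gives (A). The quotient in (5.5) increases with $x$, and at $x=1$ it equals $R(1)/\bar\alpha\le\kappa$. This gives (B).

*Case $k=3$.* Here $0.6<\bar\alpha\le0.601$. Let $R$ have slope $0.93$ on $[0.2,1]$. Its slope on $[0,0.2]$ is then $5(R(1)-0.744)\in[0.86,0.88]$. Condition (A) holds under both rules.

For (B) under Rule 1, we have $v<0.2$ and $\kappa>1.46$. If $\kappa u<1$, then $v'<0.2/(1-1/1.46)<0.64$. On $(0,0.64]$, the quotient in (5.5) is at most
$$\frac{0.93x}{1-e^{-0.86x}}\le\frac{0.93\cdot0.64}{1-e^{-0.86\cdot0.64}}<1.41<\kappa .$$

For (B) under Rule 2, we have $v\ge0.2$, $g=0.93$ and $\mu=\frac{2}{3\cdot0.93}$. For $x\in[0.2,1]$, write $w=0.93(1-x)\in[0,0.744]$, so that $1-W(x)=e^{-w}$. The inequality $xD'\le\kappa D$ is equivalent to $\mu W\le(1-x)(1-W)$, that is, to
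$$\tfrac23(e^w-1)\le w.$$
This holds at $w=0$ and at $w=0.744$, and hence in between by convexity. It also implies $D\ge0$, because $D'\ge0$. □

### 5.4 Removing the guidance

By Lemma 7 and (5.1), the guided run ends with expected value at least $(\alpha+\epsilon)f(OPT)$. Its value never exceeds $f(OPT)$. So with probability at least $\frac\epsilon2$ it is *good*, meaning that its value is at least $(\alpha+\frac\epsilon2)f(OPT)$.

For a trajectory of the guided run, let $\Lambda$ be the product of the ratios $\nu_d/\pi_d$ over the steps that use $\nu$. There are at most $r$ such steps. Lemma 5, applied conditionally at each step, gives $\mathbb E[\Lambda^\theta]\le e^{2r\eta\theta H}$. By Markov's inequality, with probability at least $1-\frac\epsilon4$,
$$\ln\Lambda\le K:=2r\eta H+(1+H)\ln\tfrac4\epsilon .$$
Hence the good trajectories with $\Lambda\le e^K$ have guided probability at least $\frac\epsilon4$.

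Now consider one repetition of Algorithm 2 from $Y$. For any given trajectory, Line 3 picks a matching switching time with probability at least $\frac1{r+1}$. Given that choice, the trajectory occurs with its guided probability divided by $\Lambda$. So the repetition is good with probability at least
$$P:=\frac{\epsilon\,e^{-K}}{4(r+1)} .$$

Take $N=\lceil P^{-1}\ln\frac2\epsilon\rceil$. Then some repetition is good with probability at least $1-\frac\epsilon2$, and the expected ratio is at least $(1-\frac\epsilon2)(\alpha+\frac\epsilon2)\ge\alpha$.

Finally, $\epsilon\ge\frac{\ln r}r$ implies $\ln\frac4\epsilon\le3r\epsilon$. Thus $K\le43r\epsilon H+\ln\frac4\epsilon$, and
$$N=\mathrm{poly}(r)\cdot\exp\big(O(r\epsilon\ln(1+k\epsilon))\big).$$
There are $O(n^2k^2)$ choices of $Y$, and each repetition makes $O(rnk)$ queries. This proves Theorem 2(a) for $\epsilon\le\frac1{2000}$.

### 5.5 Larger ε

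For $\epsilon>\frac1{2000}$, we have $\ln(k+1)=O(\epsilon\ln(1+k\epsilon))$. It therefore suffices to attain $1-\frac1e$ with $(k+1)^{2r}\mathrm{poly}(n,k)$ queries.

We evaluate all feasible solutions of size at most 2. Then, for each feasible $Y$ of size 2 and each word in $\{0,\dots,k\}^{2r}$, we run density greedy with the following change. Whenever the best pair lies on an item that has not been selected before, we read the next symbol. On symbol 0, we add the pair. On symbol $d\ge1$, we restrict that item to dimension $d$ and select again. The best pair is added directly if its item is already restricted. The run ends when no item fits or no symbol is left to read.

Take $Y$ and $O$ from Section 5.1. Consider the word that gives each item of $O$ its dimension in $O$, and gives 0 to all other items. At most $2r$ symbols are needed. In this run, $S$ never conflicts with $O$. While $c(S)<c(O)$, it follows from (5.2) that each added pair has density at least $(h(O)-h(S))/c(O)$. At the first time that $c(S)\ge c(O)$, we get
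$$h(O)-h(S)\le e^{-c(S)/c(O)}h(O)\le h(O)/e .$$
Now (5.1) completes the proof of Theorem 2(a).

### 5.6 The lower bound

We use the following construction, stated for $r$ items.

**Lemma 8** (Chen [3], Lemmas 2.1 and 2.2 and Eq. (9)). *Let $0<\delta<1-\frac1k$. There are non-negative functions $g$ and $f_\sigma$, $\sigma\in[k]^r$, with the following properties. Each $f_\sigma$ is monotone and $k$-submodular, with $f_\sigma(\varnothing)=0$ and maximum value 1. We have $g\le\alpha_k/(1-\delta)$. Finally, $f_\sigma(S)=g(S)$ whenever $|S\cap\sigma|\le|S|/k+\delta r$.*

*Proof of Theorem 2(b).* Use unit costs and $B=r$, and let any further items have marginal gain zero. Take $\delta=\epsilon/4$, so that $g\le\alpha_k+\frac\epsilon2$.

For fixed $S$, the variable $|S\cap\sigma|$ is binomial with mean $|S|/k\le r/k$. By Bennett's inequality, it exceeds its mean by more than $\delta r$ with probability at most $\exp(-\frac rk\varphi(k\delta))$, where
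$$\varphi(x)=(1+x)\ln(1+x)-x\ge\tfrac x2\ln(1+x).$$
Since $\ln(1+k\epsilon/4)\ge\frac14\ln(1+k\epsilon)$, this probability is at most $\exp(-\frac1{32}r\epsilon\ln(1+k\epsilon))$. Apply Lemma 2. □

**Corollary 2.** *There is an absolute constant $C_0$ with the following property. If $k,n\ge3$, $\frac{\ln n}n\le\epsilon\le1-\alpha_k$ and $n\epsilon\ln(1+k\epsilon)\ge C_0\ln(nk)$, then*
$$\ln Q(n,k,\alpha_k+\epsilon)=\Theta\big(n\epsilon\ln(1+k\epsilon)\big).$$

*Proof.* Apply Theorem 2 with $r=n$. If $\alpha_k+\epsilon>1-\frac1e$, then $\epsilon>0.03$, and exhaustive search over the $(k+1)^n$ solutions meets the upper bound. □

For fixed $k$, taking $\epsilon=\Theta(\sqrt{\ln n/n})$ in both parts of Theorem 2 gives the statement on $n^C$ queries in Section 1.

## 6 Extensions

**Enumerating dimensions only.** Algorithm 1 enumerates items as well as dimensions, which costs a factor $n^p$. With unit costs, this factor can be avoided for ratios up to $1-\frac1e$.

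**Theorem 3.** *Let $f$ be monotone, let all costs be 1, and let $B=r\le n$. If $1\le p<r$ and $\rho_p\le1-\frac1e$, then a deterministic algorithm attains the ratio $\rho_p$ with $O(r(2r)^r\,nk^p)$ queries.*

*Proof.* We build a search tree of depth $r$. Each node holds a solution $S$ and a counter, initially $\varnothing$ and 0. While the counter is below $p-1$, let $L$ consist of the $r$ unused items with the largest values of $\max_d\Delta_{a,d}(S)$, or of all unused items if there are fewer. For each $a\in L$, we branch in two ways:

- add $a$ in its best dimension and keep the counter;
- add $a$ in any of the $k$ dimensions and increase the counter.

Once the counter equals $p-1$, we complete $S$ greedily. The tree has at most $(2r)^rk^{p-1}$ leaves, which gives the query bound. We return the best leaf.

We may assume $|OPT|=r$. Follow this path in the tree. Let $(a,d)\in OPT\setminus S$ have the largest marginal gain. If $a\in L$, add $(a,d)$ and increase the counter. Otherwise, $L$ contains an item outside $U(OPT)$ whose best marginal gain is at least $\Delta_{a,d}(S)$, and we add that item.

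When the counter is $j$, either step multiplies the gap $f(OPT)-f(S)$ by at most $1-\frac1{r-j}$. If $S$ reaches size $r$ in this phase, its ratio is at least $1-\frac1e$.

Otherwise, the counter reaches $p-1$ after $\tau$ items outside $U(OPT)$ have been added. With $\ell=r-p+1\ge2$, the gap is then
$$\Gamma\le\tfrac\ell r\,e^{-\tau/r}f(OPT).$$
There remain $\ell-\tau$ greedy steps. Let $F_i$ be the gain of the first $i$ of them. At each step, delete one unused pair from the reference solution, namely the pair on the selected item if there is one. As in Lemma 1, this costs at most the gain of the step. Hence
$$\Gamma\le2F_i+(\ell-i)(F_{i+1}-F_i),\quad\text{that is,}\quad\tfrac\Gamma2-F_{i+1}\le\Big(1-\frac2{\ell-i}\Big)\Big(\tfrac\Gamma2-F_i\Big).$$
Multiply these inequalities for $i<\min\{\ell-\tau,\ell-1\}$. The final gap is at most
$$\frac\Gamma2\Big(1+\frac{\tau(\tau-1)}{\ell(\ell-1)}\Big)\le\frac{\ell}{2r}\,e^{-\tau/r}\Big(1+\frac{\tau^2}{\ell^2}\Big)f(OPT).$$
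Finally, $\ell/r=2(1-\rho_p)\ge2/e>\ln2$, and $2^x\ge1+x^2$ on $[0,1]$. So $e^{\tau/r}\ge1+\tau^2/\ell^2$, and the gap is at most $\frac\ell{2r}f(OPT)=(1-\rho_p)f(OPT)$. □

By Theorem 1(b), the power of $k$ in Theorem 3 is optimal for $p\ge2$.

**Non-monotone functions.** When the number of items is fixed, monotonicity does not affect the exponent.

**Proposition 1.** *For fixed $n\ge2$ and $\alpha\in(\frac12,1]$, the bound $\Theta(k^p)$ of Corollary 1 also holds for non-negative $k$-submodular functions that need not be monotone.*

*Proof.* Only the upper bound for $p<n$ needs proof. Enumerate all feasible item sets $U$, and all solutions $Y$ of size at most $p-1$ on $U$. Assign the remaining items of $U$ one at a time by the proportional Top-2 rule of [4], and return the best result.

The rule is as follows. Let $y_1\ge y_2\ge\cdots$ be the marginal gains of the current item. If $y_2\le0$, choose dimension 1. Otherwise choose dimension $d\in\{1,2\}$ with probability $\pi_d=y_d/(y_1+y_2)$.

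If $|OPT|\le p-1$, then $OPT$ is enumerated. Otherwise, take $U=U(OPT)$, $O=OPT$, and $Y$ from (2.1). Let $(a,i)\in O$ be the pair on the current item, and let $x_d$ be the marginal gain of $(a,d)$ at $T_S\setminus\{(a,i)\}$. Then $x_d\le y_d$, and $x_d+x_{d'}\ge0$ for $d\ne d'$. The expected decrease of $f(T_S)$ is $x_i-\sum_d\pi_dx_d$.

If $y_2\le0$, this decrease is at most $0\le y_1$. Suppose that $y_2>0$. For $i\in\{1,2\}$, the decrease is at most $2\pi_{3-i}y_i$. For $i\ge3$, it is at most $y_2+(\pi_1-\pi_2)y_2$. Both bounds equal
$$\frac{2y_1y_2}{y_1+y_2}\le\pi_1y_1+\pi_2y_2 .$$
So in every step the expected decrease is at most the expected gain. Summing over the steps gives
$$\mathbb E[f(S)]\ge\tfrac12\big(f(OPT)+f(Y)\big)\ge\Big(\tfrac12+\tfrac{p-1}{2n}\Big)f(OPT)\ge\alpha f(OPT).$$
For fixed $n$, the number of queries is $O(k^p)$. □

## 7 Discussions

The question in [12] has two answers. When $k$ is large compared with the number of items, each additional enumerated pair is worth exactly $\frac1{2r}$ in the ratio, and no algorithm makes better use of the additional factor $k$ in queries. When $k\ge3$ is fixed, repeated random trials gain $\epsilon$ over $\alpha_k$ at a cost of only $\exp(O(\epsilon^2r))$, up to polynomial factors and in the range of Theorem 2. This is optimal up to the constant in the exponent.

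Three points remain open. First, for fixed $k$ we determine that exponent only up to a constant factor. Second, Theorem 2 excludes $k=2$, where $\alpha_2=\frac23$ exceeds $1-\frac1e$ and selecting the items is already an obstacle. Third, when $n$ is much larger than $r$, we do not know the exact joint powers of $n$ and $k$ for ratios above $1-\frac1e$, or whether Theorem 3 extends to arbitrary costs.
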